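# THE PRICE OF LOCAL STATISTICS IN MULTISTREAM QUICKEST CHANGE DETECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ independent data streams are monitored and that an unknown subset of $K$ streams changes distribution at a common, geometrically distributed time. The mixture Shiryaev procedure is nearly optimal, but its usual implementations need $2^N-1$ recursions or a growing window of data. We ask how well one can do when the alarm is an arbitrary function of the $N$ current local Shiryaev, Shiryaev–Roberts or CUSUM statistics. For i.i.d. streams we find the smallest average delay up to a bounded term, uniformly in the false alarm probability and the rate of the prior. One explicit procedure attains it for all subsets at once. For a fixed prior the loss is of first order and is given by a water-filling problem. Under an average run length constraint $\gamma$ the loss is $\frac{K-1}{2}\log\log\gamma$ divided by the Kullback–Leibler number, even if the fusion function may depend on time. One additional counter per stream reduces the Bayesian loss to a constant.

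## 1. Introduction

When many channels are under surveillance, a detection statistic can be assembled in two orders: (i) combine the streams for each candidate change point and then average over the change point, or (ii) average over the change point within each stream and then combine the resulting local statistics. Tartakovsky [14] takes the first route and proves first-order optimality for very general models. He also points out that the memory and computation required can be high even for independent streams. The second route stores one number per stream. This article determines its statistical cost.

Specifically, let the change point have tail $\mathsf P(\nu\ge n)=e^{-\mu n}$, and let it affect a set $B$ of $K$ streams with total Kullback–Leibler number $I_B$. Bound the probability of false alarm by $\alpha$ and put $a=\log\{(1-\alpha)/[\alpha(1-e^{-\mu})]\}$. The smallest average delays are as follows.

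| The alarm at time $n$ may depend on | Smallest average delay, up to $O(1)$ |
|---|---|
| all observations | $a/(I_B+\mu)$ |
| the current local Shiryaev statistics and $n$ | $\big[a+(K-1)\log\min(\sqrt a,1/\mu)\big]/(I_B+\mu)$ |
| the current local statistics only | $\big[a+\sum_{i\in B\setminus\{j\}}\log\min(\sqrt a,1/\mu_i)\big]/V_B$ |

Here $(\mu_i)_{i\in B}$ is an optimal division of $\mu$ among the affected streams, $\mu_j$ is the largest share, and $V_B\le I_B+\mu$ is the value of the division problem (3.2). The first line is the familiar benchmark (cf. [12, 15]). The other two are the main results.

Many particular fusion functions have been studied. Mei introduced a consensus rule [9] and the SUM-CUSUM rule [10] and proved their first-order minimax optimality. Tartakovsky and Veeravalli [16] and Banerjee and Fellouris [1] analysed rules that combine local decisions. Liu, Zhang and Mei [7] considered sums of transformed local statistics. Xie and Siegmund [17] attributed the weaker performance of SUM-CUSUM to its ignoring the common change point. The closest work is that of Fellouris and Sokolov [5]. They proved that generalized and mixture CUSUM rules have bounded excess delay, and contrasted them with the scalable rules obtained by interchanging the two operations above. See [6] for a recent survey. To our knowledge, neither a sharp lower bound over all fusion functions nor an optimal fusion function was known.

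Sections 2 and 3 describe the model, the procedures and the assumptions. Section 4 proves the lower bounds and Section 5 shows that they are attained. Section 6 treats the minimax setting, Section 7 gives an example, and Section 8 contains remarks. Auxiliary estimates are proved in the Appendix.

## 2. A multistream model and detection procedures based on local statistics

### 2.1. The model

The observations $X_i(n)$, $i\in[N]=\{1,\dots,N\}$, $n\ge1$, are independent and generate a filtration $(\mathcal F_n)$. Under $\mathsf P_\infty$, stream $i$ has density $g_i$. Under $\mathsf P_{k,B}$, each stream $i$ in the nonempty set $B$ switches after time $k$ to an equivalent density $f_i$. More generally, for $\mathbf k\in\mathbb Z_+^B$, stream $i\in B$ switches after time $k_i$ under $\mathsf P_{\mathbf k}$. We always write $K=|B|$. Put
$$Z_i(n)=\log\frac{f_i(X_i(n))}{g_i(X_i(n))},\qquad \lambda_i(k,n)=\sum_{t=k+1}^nZ_i(t),\qquad \lambda_B=\sum_{i\in B}\lambda_i .$$

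The prior is $\pi_k=\mathsf P(\nu=k)=\rho e^{-\mu k}$, $k\ge0$, with $\rho=1-e^{-\mu}$. For a stopping time $T\ge1$, the probability of false alarm and the average detection delay are
$$\mathsf{PFA}(T)=\mathsf P(T\le\nu)=\mathsf E_\infty e^{-\mu T},\qquad \mathsf{ADD}_B(T)=\mathsf E^\pi_B[T-\nu\mid T>\nu].$$
With equal weights on the subsets, the mixture statistic of [14] is
$$S(n)=\frac{e^{\mu n}}{2^N-1}\sum_{k<n}\pi_k\Big[\prod_{i=1}^N\big(1+e^{\lambda_i(k,n)}\big)-1\Big].\tag{2.1}$$

### 2.2. Local statistics and fusion rules

Choose drifts $d_i\in[0,\mu]$ and let $d_B=\sum_{i\in B}d_i$. Let $h(y)$ be either $\log(1+e^y)$ or $y^+$. With $\xi_i(n)=Z_i(n)+d_i$, define
$$Y_i(n)=W_i(n-1)+\xi_i(n),\qquad W_i(n)=h(Y_i(n)),\qquad W_i(0)=0.\tag{2.2}$$
For the first choice of $h$, $e^{Y_i(n)}=\sum_{k<n}e^{\lambda_i(k,n)+d_i(n-k)}$. This is the Shiryaev–Roberts (SR) statistic if $d_i=0$. If $d_i=\mu$, then $S_i(n)=\rho e^{Y_i(n)}$ is the local Shiryaev statistic. The second choice with $d_i=0$ gives CUSUM.

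A *fusion rule* is a stopping time
$$T=\inf\{n\ge1:(Y_1(n),\dots,Y_N(n))\in D_n\},\tag{2.3}$$
where the $D_n\subset\mathbb R^N$ are arbitrary Borel sets. It is *homogeneous* if $D_n=D$ for all $n$. No monotonicity is assumed. For example, moving the sum over $k$ inside the product in (2.1) gives the time-dependent rule
$$T^\times=\inf\Big\{n:\frac{e^{\mu n}}{2^N-1}\Big[\prod_{i=1}^N\big(1+e^{-\mu n}S_i(n)\big)-1\Big]\ge\frac1\alpha\Big\}.$$

### 2.3. A procedure with counters

Take the CUSUM statistics $W_i(n)$ and their ages
$$A_i(n)=(A_i(n-1)+1)\mathbf 1\{W_i(n)>0\},\qquad A_i(0)=0.$$
With $\beta^\circ=\log\{N4^{N-1}/(\alpha\rho)\}$, define
$$T^\circ=\inf\Big\{n:\max_{j\in[N]}\Big(\mu A_j(n)+\sum_{i=1}^N\big[W_i(n)-2\log(1+|A_i(n)-A_j(n)|)\big]^+\Big)\ge\beta^\circ\Big\}.\tag{2.4}$$
This rule is not of the form (2.3). It stores $2N$ numbers and takes $O(N^2)$ operations per step. Letting one stream's CUSUM age anchor the others is an idea used in a different construction by Chen, Wang and Samworth [2].

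## 3. Asymptotic optimality problems and assumptions

Let $\mathbb C(\alpha)$ be the class of stopping times with $\mathsf{PFA}(T)\le\alpha$. Let $\mathbb L(\alpha)\subset\mathbb C(\alpha)$ consist of the fusion rules, and $\mathbb H(\alpha)\subset\mathbb L(\alpha)$ of the homogeneous ones. In each class we seek $\inf\mathsf{ADD}_B$ up to a bounded term, together with a procedure that attains it for all $B$. The large parameter is
$$a=\log\frac{1-\alpha}{\alpha\rho}.\tag{3.1}$$

Let $\psi_i(s)=\log\mathsf E_\infty e^{sZ_i(1)}$. The Kullback–Leibler numbers are $I_i=\psi_i'(1)$ and $J_i=-\psi_i'(0)$, and $I_B=\sum_{i\in B}I_i$. Two conditions are assumed throughout.

**C.** *The interval $\mathcal S_i=\{s:\psi_i(s)<\infty\}$ is open. Under $\mathsf P_\infty$, $Z_i(1)$ has a Lebesgue density $p_i$, and $e^{sz}p_i(z)$ has bounded variation in $z$ for each $s\in\mathcal S_i$.*

**CP.** *$0<\mu\le\bar\mu$, where $\bar\mu<\min_iJ_i$ is fixed.*

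Condition C covers Gaussian mean shifts and changes of an exponential rate. Condition CP keeps the local statistics stable before the change. The rate $\mu$ may depend on $\alpha$ in any way.

The letters $c,C,a_0$ denote positive constants that depend only on $N$, $\bar\mu$ and the densities. They may change from line to line. The same convention applies to $O(1)$ and $\asymp$. We always assume $a\ge a_0$.

Put $\varphi_i(s)=\psi_i(s)+d_is$ and $v_i=I_i+d_i$. The function $\varphi_i$ is strictly convex, vanishes at $0$, has negative slope there, and tends to infinity at the right end of $\mathcal S_i$. So for $x\ge0$ the equation $\varphi_i(s)=x$ has a unique positive root $\sigma_i(x)$. For a single CUSUM under a geometric prior, this root appears in Cooper and Meyn [3]. By compactness, $\sigma_i$, $\sigma_i'=1/\varphi_i'(\sigma_i)$ and $-\sigma_i''$ all lie in $[c,C]$ for $x,d_i\in[0,\bar\mu]$. Define
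$$V_B=\max\Big\{\sum_{i\in B}v_i\sigma_i(x_i):\ x_i\ge0,\ \sum_{i\in B}x_i=\mu\Big\}.\tag{3.2}$$

Let $(\mu_i)$ be the unique maximizer, let $s_i=\sigma_i(\mu_i)$, and let $j\in B$ index a largest $\mu_i$. These quantities depend on $B$. We write $\langle s,y\rangle=\sum_{i\in B}s_iy_i$. With $\tilde v_i=\varphi_i'(s_i)$ and $\kappa=\max_{i\in B}v_i/\tilde v_i$, optimality in (3.2) gives
$$v_i/\tilde v_i=\kappa\quad\text{whenever }\mu_i>0.\tag{3.3}$$
Finally, let $\Delta(x)=\min(\sqrt a,1/x)$, with $\Delta(0)=\sqrt a$, and
$$b_B=a+\sum_{i\in B\setminus\{j\}}\log\Delta(\mu_i),\qquad \tilde b_B=a+(K-1)\log\Delta(\mu).$$
Both numbers lie in $[a-C,2a]$.

**Lemma 3.1.** $I_B+\mu-V_B\asymp(\mu-d_B)^2$.

*Proof.* Since $\sigma_i(d_i)=1$ and $\sigma_i'(d_i)=1/v_i$, Taylor's formula gives $I_i+x-v_i\sigma_i(x)\asymp(x-d_i)^2$. Hence $I_B+\mu-V_B\asymp\min\sum_{i\in B}(x_i-d_i)^2$, with the minimum over the simplex in (3.2). This minimum is at least $(\mu-d_B)^2/K$. It is at most $(\mu-d_B)^2$, because $x$ can be chosen so that all $x_i-d_i$ have the same sign. ∎

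## 4. Asymptotic lower bounds for the average detection delay

In the next theorem the competing procedures may depend on $B$.

**Theorem 4.1.** *For every $\alpha\in(0,1)$, every $B$ and every choice of local statistics (2.2),*
$$\inf_{T\in\mathbb C(\alpha)}\mathsf{ADD}_B(T)\ge\frac{a}{I_B+\mu}-C,\tag{4.1}$$
$$\inf_{T\in\mathbb L(\alpha)}\mathsf{ADD}_B(T)\ge\frac{\tilde b_B}{I_B+\mu}-C,\tag{4.2}$$
$$\inf_{T\in\mathbb H(\alpha)}\mathsf{ADD}_B(T)\ge\frac{b_B}{V_B}-C.\tag{4.3}$$

*Proof.* Fix $T\in\mathbb C(\alpha)$ with finite $\mathsf{ADD}_B(T)$ and put $\tau=T-\nu$. For $\mathbf l\in\mathbb Z_+^B$ define a joint law of $\nu$ and the data by
$$\mathsf Q_{\mathbf l}(\nu=k,\ \cdot\,)=\frac{\pi_k\,\mathsf P_{k+\mathbf l}(\,\cdot\,;T>k)}{1-\mathsf{PFA}(T)} .$$
Define $\mathsf Q_\infty$ in the same way from $\mathsf P_\infty$, and let $\mathsf Q=\mathsf Q_{\mathbf 0}$. These laws agree on the $\sigma$-field $\mathcal F_\nu$ generated by $\nu$ and the data up to $\nu$. Also $\mathsf{ADD}_B(T)=\mathsf E_{\mathsf Q}\tau$.

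Restarting the representation (A.1) at time $\nu$ gives $Y_i(\nu+n)=U_i(n)+\eta_i(n-1)$. Here $U_i$ is the random walk with increments $\xi_i(\nu+t)$, and $\eta_i$ is nonnegative and nondecreasing. By Lemma A.1, for a constant $\theta>0$ and $\Phi(w)=\sum_{i=1}^Ne^{\theta w_i}$,
$$\mathsf E_{\mathsf Q}\Phi(W(\nu))\le C,\qquad \mathsf E_{\mathsf Q}e^{\theta\eta_i(\infty)}\le C\quad(i\in B).\tag{4.4}$$

**Proof of (4.1).** Let $S_B(n)=e^{\mu n}\sum_{k<n}\pi_ke^{\lambda_B(k,n)}$. A change of measure on each event $\{T=n\}$ gives
$$\mathsf E_{\mathsf Q}\frac{\rho}{S_B(T)}=\frac{\rho\,\mathsf{PFA}(T)}{1-\mathsf{PFA}(T)}\le e^{-a}.$$
The process $\log(S_B/\rho)$ obeys (2.2) with increments $\sum_{i\in B}Z_i+\mu$, so Lemma A.1(i),(ii) also applies to it. Jensen's inequality and Wald's identity give
$$a\le\mathsf E_{\mathsf Q}\log(S_B(T)/\rho)\le(I_B+\mu)\mathsf E_{\mathsf Q}\tau+C.$$

**Preparation for (4.2) and (4.3).** For $n\ge1$,
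$$\mathsf Q_\infty(\tau=n)=\frac{\sum_k\rho e^{-\mu k}\mathsf P_\infty(T=k+n)}{1-\mathsf{PFA}(T)}\le e^{\mu n-a}.\tag{4.5}$$
Fix $\epsilon>0$ with $1+\epsilon\in\bigcap_i\mathcal S_i$. Up to time $\nu+n$, the likelihood ratio of $\mathsf Q_{\mathbf l}$ to $\mathsf Q_\infty$ has $(1+\epsilon)$th moment at most $e^{Cn}$. Hölder's inequality gives $\mathsf Q_{\mathbf l}(\tau\le n)\le e^{Cn}(ne^{\mu n-a})^{\epsilon/(1+\epsilon)}$. Thus, for $n_0=\lfloor c_0a\rfloor$ with a small constant $c_0$,
$$\mathsf Q_{\mathbf l}(\tau\le n_0)\le e^{-ca}\quad\text{for all }\mathbf l.\tag{4.6}$$

Let $n_1=n_0+\lceil3a/V_B\rceil$. For $1\le u\le2a$ put $R=u^{1/4}$, so that $R\sqrt a\le Ca^{3/4}$. The maximal form of Chernoff's inequality for $U_i$, together with (4.4), gives
$$\mathsf Q\Big(\max_{i\in B}\max_{1\le n\le n_1}|Y_i(\nu+n)-v_in|>R\sqrt a\Big)\le Ce^{-cR^2}.\tag{4.7}$$

For (4.2), put $\beta=\tilde b_B$ and $\Gamma=\sum_{i\in B}Y_i(T)+(\mu-d_B)\tau$. For (4.3), put $\beta=b_B$ and $\Gamma=\langle s,Y(T)\rangle$. Set $\Gamma=\infty$ if $T=\infty$. In both cases it suffices to prove
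$$\mathsf Q(\Gamma\le\beta-u)\le Ce^{-c\sqrt u},\qquad1\le u\le\beta.\tag{4.8}$$
Indeed, (4.8) implies $\mathsf E_{\mathsf Q}\Gamma^+\ge\beta-C$. On the other hand,
$$\Gamma^+\le M(\tau)+\sup_nM(n)^-+C\sum_{i\in B}\eta_i(\infty),$$
where $M$ is a random walk with drift $I_B+\mu$ or $V_B$, respectively. The last two terms have bounded means, so Wald's identity gives the required bound.

**Proof of (4.8) for $T\in\mathbb L(\alpha)$.** We first prove the estimate when the change points are slightly staggered. We then show that the local statistics can barely see the staggering.

Let $\hat Y_i$ be the statistic (2.2) with $h(y)=\log(1+e^y)$ and the same $d_i$. Let $\hat\Gamma$ be $\Gamma$ with $\hat Y$ in place of $Y$. On $\mathcal F_n$,
$$\exp\sum_{i\in B}\hat Y_i(n)=\sum_{\mathbf k:\,\max k_i<n}e^{\sum_id_i(n-k_i)}\frac{d\mathsf P_{\mathbf k}}{d\mathsf P_\infty}.$$
Consequently,
$$\mathsf{PFA}(T)=\sum_{\mathbf k}\mathsf E_{\mathbf k}\Big[\exp\Big\{\sum_{i\in B}\big[d_i(T-k_i)-\hat Y_i(T)\big]-\mu T\Big\};\ \max_ik_i<T<\infty\Big].$$
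Keep only the terms $\mathbf k=k+\mathbf l$ with $k\ge0$, $l_j=0$ and $0\le l_i\le\Delta(\mu)$. There are at least $\Delta(\mu)^{K-1}$ such vectors $\mathbf l$. Each has $l_i\le\sqrt a\le n_0/2$ and $\sum_id_il_i\le K$. Therefore
$$e^{-a}\ge e^{-K}\sum_{\mathbf l}\mathsf E_{\mathsf Q_{\mathbf l}}[e^{-\hat\Gamma};\tau>n_0],$$
and we may fix $\mathbf l$ for which the expectation is at most $e^{K-\beta}$.

Restart (A.1) at $\nu+l_i$. On $\{n_0<\tau<\infty\}$, the difference $\hat Y_i(T)-Y_i(T)$ is at most the correction $\eta_i(\infty)$ belonging to $\hat Y_i$. By Lemma A.1 this correction has a bounded exponential moment. Markov's inequality now yields
$$\mathsf Q_{\mathbf l}(\tau>n_0,\ \Gamma\le\beta-u)\le Ce^{-cu}.\tag{4.9}$$

Start the Markov chain $Y$ from $Y(k+n_0)=y$, with the streams of $B$ in the post-change regime. Let $q(k,y)$ be the probability that there is a first $n>n_0$ with $Y(k+n)\in D_{k+n}$, and that this $n$ satisfies $\sum_{i\in B}Y_i(k+n)+(\mu-d_B)n\le\beta-u$. Write $q=q(\nu,Y(\nu+n_0))$. The Markov property, (4.6) and (4.9) give
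$$\mathsf Q(\Gamma\le\beta-u)\le e^{-ca}+\mathsf E_{\mathsf Q}q,\qquad \mathsf E_{\mathsf Q_{\mathbf l}}q\le Ce^{-cu}+e^{-ca}.$$

Condition on $\mathcal F_\nu$ and suppose that $\max_iW_i(\nu)\le\sqrt a$. By (4.4), this fails with probability at most $Ce^{-\theta\sqrt a}$. The coordinates of $Y(\nu+n_0)$ are conditionally independent. Those outside $B$ have the same law under $\mathsf Q$ and $\mathsf Q_{\mathbf l}$.

For $i\in B$, the conditional density under $\mathsf Q$ is at most $Ca^{-1/2}$ by Lemma A.2(i). Under $\mathsf Q_{\mathbf l}$, Lemma A.1(i) gives $W_i(\nu+l_i)\le2\sqrt a$ with conditional probability at least $1/2$. Hence Lemma A.2(ii), with $s=1$, bounds the conditional density below by $ca^{-1/2}e^{-CR^2}$ on $\{|y_i-v_in_0|\le R\sqrt a\}$. Together with (4.7), this gives
$$\mathsf E_{\mathsf Q}q\le Ce^{-\theta\sqrt a}+Ce^{-cR^2}+Ce^{CR^2}\mathsf E_{\mathsf Q_{\mathbf l}}q .$$
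Since $R^2=\sqrt u$ and $u\le2a$, (4.8) follows.

**Proof of (4.8) for $T\in\mathbb H(\alpha)$.** Here we compare the time spent in parts of $D$ with and without a change. Define the tube
$$\mathcal T=\{y\in\mathbb R^N:\ \text{for some }t\in[n_0,n_1],\ |y_i-v_it|\le R\sqrt a\text{ for all }i\in B\}.$$
In this tube $y_i\asymp a$ for $i\in B$. For $r=u,u+1,\dots$, let
$$E_r=\{y\in D\cap\mathcal T:\ \beta-r-1<\langle s,y\rangle\le\beta-r\}.$$
At most $Ca$ of these sets are nonempty. By Chernoff's inequality, the $\mathsf Q$-probability that $\langle s,U(n)\rangle\le2a$ for some $n>n_1$ is at most $Ce^{-ca}$. With (4.6) and (4.7), we obtain
$$\mathsf Q(\Gamma\le\beta-u)\le Ce^{-cR^2}+\sum_r\sum_{n=n_0}^{n_1}\mathsf Q(Y(\nu+n)\in E_r).\tag{4.10}$$

Let $\chi=\bigotimes_{i\notin B}\chi_i$ be the product of the stationary laws from Lemma A.1(iii), and let
$$\mathfrak m=a^{-(K-1)/2}\,\mathrm{Leb}_{\mathbb R^B}\otimes\chi .$$
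Given $\mathcal F_\nu$, replacing the law of the unaffected coordinates by $\chi$ costs at most $C\Phi(W(\nu))e^{-ca}$ for each $n\ge n_0$. By Lemma A.2(i), we may bound $K-1$ of the remaining densities by $Ca^{-1/2}$ and sum the last one over $n$. Thus
$$\sum_{n=n_0}^{n_1}\mathsf Q(Y(\nu+n)\in E_r)\le C\mathfrak m(E_r)+Ce^{-ca}.\tag{4.11}$$

We bound $\mathfrak m(E_r)$ in three steps. Put $L=\lceil\kappa n_1+2a\rceil$ and $\ell=\min(a,1/\mu)$. Let $\mathsf P^w_\infty$ be the no-change law with $W(0)=w$.

*Step 1. There is a starting point $w$ such that $\Phi(w)\le C$ and*
$$\mathsf E^w_\infty[e^{-\mu T};T\le L]\le C\ell e^{-a}.$$
If $\mu\ge1/a$, take $w=0$ and use $\alpha\le e^{-a}/\rho$. Otherwise, by homogeneity and (4.5), the left side has $\mathsf Q$-mean at most $Le^{-a}$ when $w=W(\nu)$. By (4.4), $\Phi(W(\nu))\le C$ with probability at least $1/2$. So a suitable $w$ exists.

*Step 2. For this $w$,*
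$$\mathcal G(E_r):=\sum_{n=1}^Le^{-\mu n}\mathsf P^w_\infty(Y(n)\in E_r)\le C\ell e^{-a}.$$
The first visit to $E_r\subset D$ cannot precede $T$. By the strong Markov property and Step 1, it suffices to bound the expected number of returns to $E_r$ within $L$ steps of a visit at $y\in E_r$. Measure time from that visit. By (A.1),
$$e^{Y_i(t)}\le e^{y_i+1+U_i(t)}+e^{Y_i^0(t)},\qquad i\in B,$$
where $Y^0$ is the statistic restarted from $W=0$.

A return at time $t$ therefore requires one of two events. Either $Y_i^0(t)\ge ca$ for some $i\in B$, or $Y_i(t)\le y_i+U_i(t)+2$ for all $i\in B$. The first has probability at most $Ce^{-ca}$ by Lemma A.1(i). On a return, the second forces $\langle s,U(t)\rangle\ge-C$, which has probability at most $Ce^{-ct}$. The sum over $t\le L$ is bounded.

*Step 3. We have*
$$\mathcal G(E_r)\ge c\,\ell\,e^{r-a-CR^2}\big[\mathfrak m(E_r)-Ce^{-ca}\big].$$
Fix $y\in\mathcal T$ with its value of $t$, and fix $i\in B$. The events that the walk $U_i$ has its strict minimum over $\{0,\dots,n-1\}$ at $n-m$ are disjoint for $m=1,\dots,n$.

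By time reversal, (A.3) and Lemma A.1(i), with $\mathsf P^w_\infty$-probability at least $c$ the walk is at a strict running minimum at time $n-m$ and $W_i(n-m)\le C$. To the next $m$ steps apply Lemma A.2(ii) with $s=s_i$. The walk increases over these steps by at most $Y_i(n)$, so removing the tilt contributes a factor of at least $e^{\mu_im-s_iy_i}$. Hence the $\mathsf P^w_\infty$-density of $Y_i(n)$ at $y_i$ is at least
$$ca^{-1/2}e^{-s_iy_i-CR^2}\sum_{m\le n:\ |\tilde v_im-v_it|\le C\sqrt a}e^{\mu_im}.$$

Multiply these bounds over $i\in B$, multiply by $e^{-\mu n}$, and sum over $n$. Keep only the integer tuples with
$$\kappa t\le m_j\le\kappa t+\sqrt a,\qquad 0\le n-m_j\le\ell,\qquad 0\le\Big\lfloor\frac{m_jv_i}{\kappa\tilde v_i}\Big\rfloor-m_i\le\Delta(\mu_i)\quad(i\ne j).$$
They satisfy $ca\le m_i\le n\le L$ and $|\tilde v_im_i-v_it|\le C\sqrt a$. By (3.3), they also satisfy
$$\mu n-\sum_i\mu_im_i=\sum_i\mu_i(n-m_i)\le2K.$$
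There are at least $\lfloor\sqrt a\rfloor\,\ell\,e^{\beta-a}$ such tuples. So on the projection of $E_r$ to $\mathbb R^B$, the discounted sum of the joint densities over $ca\le n\le L$ is at least $c\,\ell\,a^{-(K-1)/2}e^{r-a-CR^2}$.

At these times the law of the unaffected coordinates is within $Ce^{-ca}$ of $\chi$. The projection of $\mathcal T$ has volume at most $Ca^K$. Integration proves Step 3.

Steps 2 and 3 give $\mathfrak m(E_r)\le Ce^{CR^2-r}+Ce^{-ca}$. Substituting in (4.11) and (4.10) proves (4.8). ∎

## 5. Second-order asymptotic optimality of the procedures $T^*$, $T^\times$ and $T^\circ$

The optimal homogeneous rule uses a weighted sum with a small admixture of a minimum. With the weights $s_i$ belonging to $B$, put
$$F_B(y)=\Big(1-\frac1{\sqrt a}\Big)\sum_{i\in B}s_iy_i+\frac{V_B}{\sqrt a}\min_{i\in B}\frac{y_i}{v_i},$$
$$T^*=\inf\Big\{n\ge1:\max_B\,[F_B(Y(n))-b_B]\ge C_0\Big\}.$$

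**Lemma 5.1.** *Let $\alpha\le1/2$. Then $T^\times,T^\circ\in\mathbb C(\alpha)$. For a sufficiently large constant $C_0$, also $T^*\in\mathbb C(\alpha)$.*

*Proof. The rule $T^*$.* Fix $B$ and put $\beta=b_B+C_0$. Write $F_B(y)=\langle s,y\rangle-G(y)/\sqrt a$, where
$$G(y)=\langle s,y\rangle-V_B\min_{i\in B}\frac{y_i}{v_i}\ \asymp\ \max_{i\in B}\Big|\frac{y_i}{v_i}-\frac{y_j}{v_j}\Big|.\tag{5.1}$$
If $F_B(Y(n))\ge\beta$, then the vector $z\in\mathbb Z^B$ of integer parts satisfies
$$\langle s,z\rangle\ge\beta-C+G(z)/\sqrt a.\tag{5.2}$$
Apply (A.4) with $x=\mu_i$ to the streams $i\ne j$, and apply (A.5) to stream $j$. Since $\mu_j\ge\mu/K$,
$$\sum_ne^{-\mu n}\prod_{i\in B}\mathsf P_\infty(Y_i(n)\ge z_i)\le\frac C\mu e^{-\langle s,z\rangle}\prod_{i\ne j}\min\Big\{1,\frac1{\mu_i\sqrt{1+z_i^+}}\Big\}.$$

Under (5.2), the last product is at most $Ce^{b_B-a}a^{-(K-1)/2}e^{G(z)/(2\sqrt a)}$. If $G(z)\le a/4$, this holds because all $z_i\ge ca$. Otherwise it holds because the product is at most one and $e^{\sqrt a/8}\ge ca^{(K-1)/2}$.

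By (5.1), at most $C((l+1)\sqrt a)^{K-1}$ lattice points have $G(z)<(l+1)\sqrt a$ and $\langle s,z\rangle$ in a given unit interval. Group the points (5.2) by $l=\lfloor G(z)/\sqrt a\rfloor$. Then
$$\sum_ne^{-\mu n}\mathsf P_\infty(F_B(Y(n))\ge\beta)\le\frac C\mu e^{b_B-a-\beta}\sum_{l\ge0}(l+1)^{K-1}e^{-l/2}\le Ce^{-C_0}\alpha,$$
where we used $e^{-a}/\mu\le2\alpha$. Now sum over $B$ and choose $C_0$.

*The rule $T^\times$.* On $\{T^\times=n\}$,
$$e^{-\mu n}\le\frac{\alpha}{2^N-1}\sum_B\prod_{i\in B}\sum_{k<n}\pi_ke^{\lambda_i(k,n)}.$$
Take $\mathsf P_\infty$-expectations on this event and sum over $n$. The term belonging to $B$ becomes $\sum_{\mathbf k}\big(\prod_i\pi_{k_i}\big)\mathsf P_{\mathbf k}(\max_ik_i<T^\times<\infty)$, which is at most one.

*The rule $T^\circ$.* For any $B$, any $j\in B$ and $\mathbf k\in\mathbb Z_+^B$, let $\tau_{j,B,\mathbf k}$ be the first $n\ge\max_ik_i$ with
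$$\sum_{i\in B}\lambda_i(k_i,n)+\mu(n-k_j)\ge\beta^\circ+2\sum_{i\in B}\log(1+|k_i-k_j|).$$
Since $W_i(n)=\lambda_i(n-A_i(n),n)$, the time $T^\circ$ is no smaller than the least of these stopping times. Changing measure to $\mathsf P_{\mathbf k}$ gives
$$\mathsf E_\infty e^{-\mu\tau_{j,B,\mathbf k}}\le e^{-\beta^\circ-\mu k_j}\prod_{i\in B}(1+|k_i-k_j|)^{-2}.$$
As $\sum_{l\in\mathbb Z}(1+|l|)^{-2}<3$, the sum over $j,B,\mathbf k$ is at most $N4^{N-1}e^{-\beta^\circ}/\rho=\alpha$. ∎

The next proposition is proved in the Appendix.

**Proposition 5.1.** *Let $\alpha\le1/2$. For every $B$ and $k\ge0$,*
$$\mathsf E_{k,B}[(T^*-k)^+\mid\mathcal F_k]\le\frac{b_B}{V_B}+C,$$
$$\mathsf{ADD}_B(T^\times)\le\frac{a+(K-1)\log(1/\mu)}{I_B+\mu}+C,\qquad \mathsf{ADD}_B(T^\circ)\le\frac a{I_B+\mu}+C.$$

**Theorem 5.1.** *Assume C and CP. The following statements hold for all $B$, uniformly in $\alpha\le1/2$, $\mu$ and the drifts $d_i$, provided $a\ge a_0$.*

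**(i)** *For every choice of local statistics,*
$$\inf_{T\in\mathbb H(\alpha)}\mathsf{ADD}_B(T)=\frac{b_B}{V_B}+O(1)=\mathsf{ADD}_B(T^*)+O(1).$$

**(ii)** *For local Shiryaev statistics, and for every choice of local statistics when $\mu\le a^{-1/2}$,*
$$\inf_{T\in\mathbb L(\alpha)}\mathsf{ADD}_B(T)=\frac{a+(K-1)\log\min(\sqrt a,1/\mu)}{I_B+\mu}+O(1).$$
*This is attained by $T^*$ if $\mu\le a^{-1/2}$, and by $T^\times$ otherwise.*

**(iii)** *The procedure with counters satisfies*
$$\mathsf{ADD}_B(T^\circ)=\frac a{I_B+\mu}+O(1)=\inf_{T\in\mathbb C(\alpha)}\mathsf{ADD}_B(T)+O(1).$$

*Proof.* Combine Theorem 4.1, Lemma 5.1 and Proposition 5.1. For (ii) with $\mu\le a^{-1/2}$, note that $b_B=\tilde b_B$. Lemma 3.1 then gives $b_B/V_B-b_B/(I_B+\mu)\le Ca\mu^2\le C$. ∎

Call $\inf_{\mathbb H(\alpha)}\mathsf{ADD}_B-\inf_{\mathbb C(\alpha)}\mathsf{ADD}_B$ the *loss* of homogeneous fusion. Theorem 5.1 and Lemma 3.1 immediately give the following.

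**Corollary 5.1.** *Let $\alpha\le1/2$ and $a\to\infty$.*

**(i)** *Homogeneous fusion can be first-order optimal at $B$ if and only if $d_B-\mu\to0$. Thus, for fixed $\mu$, no choice of drifts serves $\{1\}$, $\{2\}$ and $\{1,2\}$ together.*

**(ii)** *For local Shiryaev statistics and $K\ge2$, the loss is $\frac{K-1}{2I_B}\log a+O(1)$ when $\mu^2a\le1$. It has exact order $\mu^2a$ when $\mu^2a\ge\log a$.*

**(iii)** *If $\mu$ is fixed and all $d_i=\mu/K$, then the loss is bounded for every subset of exactly $K$ streams.*

In (iii), the proof of Lemma 3.1 shows that $\mu_i=\mu/K$, so $b_B=a+O(1)$.

## 6. A remark on optimality in the minimax setting

Let $\mathcal J_B(T)$ be either Pollak's delay $\sup_k\mathsf E_{k,B}[T-k\mid T>k]$ or Lorden's delay $\sup_k\operatorname{ess\,sup}\mathsf E_{k,B}[(T-k)^+\mid\mathcal F_k]$. Subject to $\mathsf E_\infty T\ge\gamma$, the rules of Fellouris and Sokolov [5] have delay at most $\log\gamma/I_B+O(1)$ for every $B$. Fusion rules cannot match this when $K\ge2$.

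**Theorem 6.1.** *Consider all rules (2.3) based on local CUSUM or SR statistics with $\mathsf E_\infty T\ge\gamma$. As $\gamma\to\infty$,*
$$\inf_T\mathcal J_B(T)=\frac1{I_B}\Big(\log\gamma+\frac{K-1}2\log\log\gamma\Big)+O(1).$$
*One homogeneous rule attains this for all $B$.*

*Proof.* Fix such a rule $T$. As $\mu\to0$,
$$\frac{1-\mathsf{PFA}(T)}{\rho}=\sum_ke^{-\mu k}\mathsf P_\infty(T>k)\ \uparrow\ \mathsf E_\infty T.$$
So for all small $\mu$ we have $T\in\mathbb L(\alpha)$, with $\alpha$ determined by $a=\log(\gamma/2)$. Apply (4.2), use $\mathcal J_B\ge\mathsf{ADD}_B$, and let $\mu\to0$. This gives the lower bound.

Conversely, take $T^*$ with $\alpha=1/2$ and $\mu=(\log2)/\gamma$. Jensen's inequality gives $e^{-\mu\mathsf E_\infty T^*}\le1/2$, so $\mathsf E_\infty T^*\ge\gamma$. Here $a=\log\gamma+O(1)$ and $V_B=I_B+O(1/\gamma)$. Proposition 5.1 completes the proof. ∎

## 7. An example

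Let every stream change from $\mathcal N(0,1)$ to $\mathcal N(\vartheta,1)$ when affected. Then $I_i=J_i=I=\vartheta^2/2$ and $\psi_i(s)=Is(s-1)$. Fix $x=\mu/I\in(0,1)$. With equal drifts, symmetry gives $\mu_i=\mu/K$. The best first-order efficiency $V_B/(I_B+\mu)$ of homogeneous fusion is therefore
$$\frac{K(1+x)}{2(K+x)}\Big[1-x+\sqrt{(1-x)^2+4x/K}\Big]\qquad\text{for local Shiryaev statistics},$$
$$\frac{K}{2(K+x)}\Big[1+\sqrt{1+4x/K}\Big]\qquad\text{for local SR or CUSUM statistics}.$$

For $\vartheta=0.2$, $\mu=0.01$ and $K=10$, these equal $0.836$ and $0.998$. As $x\to1$, the first tends to $2\sqrt K/(K+1)$, which is small for large $K$. Thus the statistic that is exactly Bayes for one stream can be a poor one to fuse, whatever homogeneous fusion function is used.

## 8. Discussion and remarks

1. The logarithmic loss comes from $K-1$ hidden parameters, the offsets between the onset times in the affected streams. The local values cannot resolve offsets below $\sqrt a$, and the prior discounts offsets above $1/\mu$. In Theorem 6.1 each offset costs $\frac12\log\log\gamma$. This is also the classical price of one unknown real parameter [11, 13].

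2. The first-order loss has a different cause. The prior contributes its drift $\mu$ once, while $K$ local Shiryaev statistics count it $K$ times. Dependence on $n$ corrects this, but it does not recover the offsets. The counters in $T^\circ$ correct both effects.

3. The setting is narrower than that of [14]. The number of streams is fixed, the data are i.i.d. within each regime, the post-change densities are known, and condition C excludes discrete observations. The thresholds of $T^\times$ and $T^\circ$ are explicit, but we have not evaluated $C_0$. The rule $T^*$ stores $N$ numbers, although as written it maximizes over all subsets.

## Appendix: Auxiliary lemmas and proofs

Let $M$ be a random walk with drift $m>0$, and let $\tau(x)=\inf\{n:M(n)>x\}$ for $x\ge0$. We use Lorden's inequality [8] and the duality identity [4, Ch. XII]:
$$\mathsf E\tau(x)\le\frac xm+\frac{\mathsf EM(1)^2}{m^2},\qquad \mathsf P(M(n)>0\ \text{for all }n\ge1)=\frac1{\mathsf E\tau(0)}.$$

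In the lemmas we consider one stream and omit its index. Let $U(n)=\sum_{t\le n}\xi(t)$. If $W(0)=w\ge0$, induction gives
$$Y(n)=U(n)+\eta(n-1),\qquad W(n)=U(n)+\eta(n).\tag{A.1}$$
Here $e^{\eta(n)}$ is the sum of $e^w,e^{-U(1)},\dots,e^{-U(n)}$ when $h(y)=\log(1+e^y)$, and their maximum when $h(y)=y^+$.

Under $\mathsf P^{(s)}$, let the $\xi(t)$ be i.i.d. with density $p^{(s)}(z)=e^{sz-\varphi(s)}p(z-d)$. Thus $s=0$ is the pre-change law and $s=1=\sigma(d)$ is the post-change law. By CP, there is a constant $\theta\in(0,1)$ with
$$\mathsf E^{(0)}e^{\theta\xi}\le e^{-c},\qquad \mathsf E^{(1)}e^{-\theta\xi}\le e^{-c}.\tag{A.2}$$
These inequalities also hold for the increments $\sum_{i\in B}Z_i+\mu$.

Call $s$ *admissible* if it lies within a small fixed distance of $\sigma([0,\mu])$. The distance is chosen so that admissible values stay in a fixed compact subset of $\mathcal S\cap(0,\infty)$ and satisfy $\varphi'(s)\ge c$. The two random walk facts above give
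$$\mathsf P^{(s)}(U(n)>0\ \forall n\ge1)\ge c\quad(s\text{ admissible}),\qquad \mathsf P^{(0)}(U(n)<0\ \forall n\ge1)\ge c.\tag{A.3}$$

The variation of $p^{(s)}$ is bounded uniformly for $s$ in any compact interval $[s_-,s_+]\subset\mathcal S$. This is because $e^{sz}/(e^{s_-z}+e^{s_+z})$ is unimodal and at most one. The characteristic functions are therefore bounded by $C/|t|$. They are also jointly continuous, with modulus below one for $t\ne0$. The third moments are uniformly bounded and the variances are bounded below.

Hence the Fourier proof of the local limit theorem [4, §XV.5] applies uniformly. The density of the standardized $U(n)$ converges to the standard normal density, uniformly in its argument, in $d$ and in admissible $s$. In particular, the density of $U(n)$ is at most $Cn^{-1/2}$.

**Lemma A.1.**

**(i)** *From any start $w$, both $\mathsf E^{(0)}e^{\theta W(n)}$ and $\mathsf E^{(1)}e^{\theta\eta(\infty)}$ are at most $e^{\theta w}+C$.*

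**(ii)** *From the start $w=0$, every stopping time $T\ge1$ satisfies $\mathsf E[e^{\theta W(\nu)}\mid T>\nu]\le C$.*

**(iii)** *There is a law $\chi$ such that, from any start $w$, the $\mathsf P^{(0)}$-law of $Y(n)$ is within $Ce^{\theta w-cn}$ of $\chi$ in total variation.*

*Proof.* Part (i) follows from (A.2) and the inequalities
$$e^{\theta W(n)}\le1+e^{\theta W(n-1)+\theta\xi(n)},\qquad e^{\theta\eta(\infty)}\le e^{\theta w}+\sum_{t\ge1}e^{-\theta U(t)}.$$

For (ii), let $x_k=\mathsf E_\infty[e^{\theta W(k)};T>k]$. Then $x_0=1$ and $x_{k+1}\le\mathsf P_\infty(T>k)+e^{-c}x_k$. Since $\pi_k$ decreases, the finite sum $X=\sum_k\pi_kx_k$ satisfies $X\le\pi_0+\mathsf P(T>\nu)+e^{-c}X$. Finally, $\pi_0\le\mathsf P(T>\nu)$.

For (iii), drive the chains started at $w$ and at $0$ by the same increments. By (A.1), their values of $W(n-1)$ differ by at most $e^{w+U(n-1)}$. Bounded variation gives $\int|p(z+t)-p(z)|\,dz\le C|t|$. So the two laws of $Y(n)$ differ by at most
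$$\mathsf E^{(0)}\min\{1,Ce^{w+U(n-1)}\}\le Ce^{\theta w-cn}.$$
Averaging this bound over $w=W(t)$ and using (i) shows that the laws from the start $0$ form a Cauchy sequence with exponential rate. Their limit is $\chi$. ∎

**Lemma A.2.** *The following bounds hold for every start $w\ge0$.*

**(i)** *The $\mathsf P^{(1)}$-densities $r_n$ of $Y(n)$ satisfy $r_n\le Cn^{-1/2}$ and $\sum_nr_n\le C$.*

**(ii)** *Let $s\in\sigma([0,\mu])$, $m\ge C$ and $|y-w-m\varphi'(s)|\le cm$. Then the measure $\mathsf P^{(s)}(Y(m)\in\cdot\,;\ U(t)>0\text{ for }1\le t<m)$ has density at $y$ at least*
$$cm^{-1/2}\exp\{-C(y-w-m\varphi'(s))^2/m\}.$$

*Proof.* (i) We have $r_n(y)=\mathsf E^{(1)}p^{(1)}(y-W(n-1))$. Bounded variation gives $\sum_{l\in\mathbb Z}\sup_{[l,l+1]}p^{(1)}\le C$. It therefore suffices to prove the two bounds for the probability that $W(n)$ lies in a given unit interval.

Let $n'=\lfloor n/2\rfloor$. Then $0\le\eta(n)-\eta(n')\le\sum_{t>n'}e^{-U(t)}$, and by (A.2) this sum exceeds one with probability at most $Ce^{-cn}$. Given the first $n'$ steps, $U(n)$ has density at most $Cn^{-1/2}$. This proves the first bound.

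For the second, use $W(n+t)-W(n)\ge U(n+t)-U(n)$ at the first visit to the interval. The expected number of visits is at most $\sum_{t\ge0}\mathsf P^{(1)}(U(t)\le1)\le C$.

(ii) A density of bounded variation is bounded away from zero on some interval. Thus $p^{(s)}\ge c$ on an interval $\mathcal I\subset[-C,C]$ of fixed length. Put $x=y-w$, choose the admissible $s'$ with $\varphi'(s')=x/m$, and work under $\mathsf P^{(s')}$. Let $m'=\lfloor m/2\rfloor$.

The variables $\eta(m')-w\le\log(1+\sum_te^{-U(t)})$ are uniformly tight. So by (A.3) and Chebyshev's inequality, the event
$$U(t)>0\ \ (1\le t\le m'),\qquad \eta(m')\le w+C,\qquad |U(m')-m'x/m|\le C\sqrt m$$
has probability at least $c$.

Condition on any such first half of the path. By the local limit theorem, $y-\eta(m')-U(m-1)$ lies in the upper half of $\mathcal I$ with probability at least $cm^{-1/2}$. By Kolmogorov's inequality, the event $\min_{m'\le t<m}U(t)\le x/4$ has probability at most $C/m$. Outside that event, $\eta(m-1)-\eta(m')\le me^{-x/4}$, which is less than half the length of $\mathcal I$.

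Thus, with probability at least $cm^{-1/2}$, the walk stays positive, $y-W(m-1)\in\mathcal I$ and $|U(m-1)-x|\le C$. On this event the likelihood ratio of $\mathsf P^{(s)}$ to $\mathsf P^{(s')}$ for the first $m-1$ steps is at least
$$c\exp\{-m[\varphi(s)-\varphi(s')-(s-s')\varphi'(s')]\}\ge ce^{-Cm(s-s')^2}.$$
Finally, $|s-s'|\le C|x/m-\varphi'(s)|$, and the last step has density at least $c$ on $\mathcal I$. ∎

**Lemma A.3.** *Let $w=0$, $x\in[0,\mu]$ and $s=\sigma(x)$. For all real $y$ and $n\ge1$,*
$$e^{-xn}\mathsf P_\infty(Y(n)\ge y)\le Ce^{-sy}\min\Big\{1,\frac1{x\sqrt{1+y^+}}\Big\},\tag{A.4}$$
$$\sum_ne^{-xn}\mathsf P_\infty(Y(n)\ge y)\le Ce^{-sy}/x.\tag{A.5}$$

*Proof.* A change of measure gives $\mathsf P_\infty(U(t)\ge y)=e^{xt-sy}u_t(y)$, where
$$u_t(y)=\mathsf E^{(s)}[e^{-s(U(t)-y)};U(t)\ge y].$$
Under $\mathsf P^{(s)}$, the expected number of visits of $U$ to any unit interval is bounded. Hence $\sum_tu_t(y)\le C$. Also $u_t(y)\le Ct^{-1/2}$, and Chebyshev's inequality gives $u_t(y)\le C/y$ for $t\le cy$. So $u_t(y)\le C(1+y^+)^{-1/2}$.

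Let $\bar U(n)=\max_{1\le t\le n}U(t)$. Then
$$e^{-xn}\mathsf P_\infty(\bar U(n)\ge y)\le e^{-sy}\sum_{t\le n}e^{-x(n-t)}u_t(y),$$
so $\bar U(n)$ satisfies both bounds. When $h(y)=y^+$, time reversal shows that $Y(n)$ has the law of $\bar U(n)$.

For the other $h$, $e^{Y(n)}$ has the law of $\sum_{t=1}^ne^{U(t)}$. Suppose this sum is at least $e^y$ and $\bar U(n)<y$. Then for some integer $r\ge1$ the walk visits $[y-r,y-r+1)$ at least $e^{r/2}/5$ times by time $n$. The strong Markov property at the first such visit, together with (A.2), gives
$$\mathsf P_\infty(Y(n)\ge y)\le C\sum_{r\ge0}\exp\{-ce^{r/2}\}\,\mathsf P_\infty(\bar U(n)\ge y-r).$$
Replacing $y$ by $y-r$ multiplies the right sides of (A.4) and (A.5) by at most $e^{sr}\sqrt{1+r}$. Both bounds follow. ∎

*Proof of Proposition 5.1.* Work under $\mathsf P_{k,B}$ and measure the walks from time $k$.

*The rule $T^*$.* The function $F_B$ is nondecreasing in each coordinate and superadditive, and $Y_i(k+n)\ge U_i(n)$. It therefore suffices to bound the mean time for $F_B(U(n))$ to reach $\beta=b_B+C_0$.

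Let $\tau_0$ be the first $n$ with $\langle s,U(n)\rangle>\beta$. By Lorden's inequality, $\mathsf E\tau_0\le\beta/V_B+C$. The remaining deficit is at most $G(U(\tau_0))/\sqrt a$. By (5.1) and Wald's second identity, its mean is at most
$$Ca^{-1/2}\sum_{i\in B}\mathsf E|U_i(\tau_0)-v_i\tau_0|\le C\sqrt{\mathsf E\tau_0/a}\le C.$$
After $\tau_0$, the increments of $F_B(U(n))$ dominate the i.i.d. variables $F_B(\xi(k+n))$. These have mean at least $V_B/2$ and bounded second moment. A second application of Lorden's inequality bounds the mean additional time by $C$.

*The rule $T^\times$.* Let $M(n)=\lambda_B(k,k+n)+\mu n$, with passage times $\tau(x)$. Keeping one term in the expansion of the product shows that $T^\times\le k+n$ once
$$M(n)\ge|\log\alpha|+K|\log\rho|+(K-1)\mu k+N\log2 .$$
The right side is at most $a+(K-1)\log(1/\mu)+(K-1)\mu k+C$. Apply Lorden's inequality and use $\mathsf E[\mu\nu\mid T^\times>\nu]\le2$.

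*The rule $T^\circ$.* For $i\in B$, let $t_i=\sup\{t\ge0:\lambda_i(k,k+t)\le0\}$, and put $\Xi=\sum_{i\in B}(A_i(k)+t_i)$. Chernoff's inequality bounds both $\mathsf P(A_i(k)=t)$ and $\mathsf P(t_i=t)$ by $e^{-ct}$. So $\Xi$ has an exponential tail, uniformly in $k$.

At any time after $k$, the last zero of $W_i$ lies in $[k-A_i(k),k+t_i]$. Also $W_i(k+n)\ge\lambda_i(k,k+n)$. Taking any $j\in B$ in (2.4), we see that the statistic at time $k+n$ is at least $M(n)-C\Xi$. Hence
$$(T^\circ-k)^+\le\tau(\beta^\circ)+\sum_{r\ge0}\big[\tau(\beta^\circ+r+1)-\tau(\beta^\circ+r)\big]\mathbf 1\{C\Xi>r\}.$$
Each bracket is stochastically at most $\tau(1)$, which has bounded second moment. By the Cauchy–Schwarz inequality, the sum has bounded mean. Since $\tau(\beta^\circ)$ is independent of $\{T^\circ>k\}$,
$$\mathsf{ADD}_B(T^\circ)\le\mathsf E\tau(\beta^\circ)+\frac C{1-\alpha}\le\frac a{I_B+\mu}+C.\qquad∎$$

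## References

[1] Banerjee, S. and Fellouris, G. (2016). Decentralized sequential change detection with ordered CUSUMs. *Proc. IEEE International Symposium on Information Theory*.

[2] Chen, Y., Wang, T. and Samworth, R. J. (2022). High-dimensional, multiscale online changepoint detection. *J. R. Stat. Soc. Ser. B* **84** 234–266.

[3] Cooper, A. and Meyn, S. (2024). Quickest change detection using mismatched CUSUM. Preprint.

[4] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

[5] Fellouris, G. and Sokolov, G. (2016). Second-order asymptotic optimality in multisensor sequential change detection. *IEEE Trans. Inform. Theory* **62** 3662–3675.

[6] Halme, T. and Koivunen, V. (2026). Multi-stream quickest change detection: Foundations and recent advances. arXiv:2604.18008.

[7] Liu, K., Zhang, R. and Mei, Y. (2019). Scalable SUM-shrinkage schemes for distributed monitoring large-scale data streams. *Statist. Sinica* **29** 1–22.

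[8] Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* **41** 520–527.

[9] Mei, Y. (2005). Information bounds and quickest change detection in decentralized decision systems. *IEEE Trans. Inform. Theory* **51** 2669–2681.

[10] Mei, Y. (2010). Efficient scalable schemes for monitoring a large number of data streams. *Biometrika* **97** 419–433.

[11] Pollak, M. (1978). Optimality and almost optimality of mixture stopping rules. *Ann. Statist.* **6** 910–916.

[12] Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. *Theory Probab. Appl.* **8** 22–46.

[13] Siegmund, D. and Yakir, B. (2008). Minimax optimality of the Shiryayev–Roberts change-point detection rule. *J. Statist. Plann. Inference* **138** 2815–2825.

[14] Tartakovsky, A. G. (2018). Asymptotically optimal quickest change detection in multistream data—Part 1: General stochastic models. arXiv:1807.08971.

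[15] Tartakovsky, A. G. and Veeravalli, V. V. (2005). General asymptotic Bayesian theory of quickest change detection. *Theory Probab. Appl.* **49** 458–497.

[16] Tartakovsky, A. G. and Veeravalli, V. V. (2008). Asymptotically optimal quickest change detection in distributed sensor systems. *Sequential Anal.* **27** 441–475.

[17] Xie, Y. and Siegmund, D. (2013). Sequential multi-sensor change-point detection. *Ann. Statist.* **41** 670–692.
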